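# When does the multi-crowd game with nonlocal crowd aversion have an equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pedestrian model of Aurell and Djehiche, the planners of several crowds play a mean-field type game specified by a personal space kernel and an aversion matrix. We determine when this game has a pure Nash equilibrium for all positive noise levels, horizons, square-integrable initial laws and Lipschitz final costs. Pedestrians in $\mathbb R^d$ control their velocity under additive noise, the kernel is a smooth, even, compactly supported density, and the matrix is nonnegative with positive diagonal. Equilibria always exist if and only if the kernel is positive definite or the matrix satisfies Kolmogorov's cycle condition. If both fail, then at every sufficiently small noise level there are smooth data with no $\varepsilon$-equilibrium for some $\varepsilon>0$. The admissible noise level does not depend on how slightly the cycle condition is violated. Large noise restores existence, uniformly in the horizon and the other data. The critical noise is proportional to $r^{(2-d)/4}$, where $r$ is the radius of the personal space.

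**MSC:** 49N80, 91A16, 91A15, 93E20

**Keywords:** crowd aversion, mean-field type game, nonexistence of equilibria, Kolmogorov's criterion, positive definite kernel

## 1 Introduction

Groups that share a walking area need not avoid each other equally. Families may keep well clear of football supporters who hardly notice them. If each group is routed by its own planner, a basic question is whether there are plans that no planner wants to change.

Lachapelle and Wolfram [10] modeled two crowds with pointwise aversion. Aurell and Djehiche [1] gave each pedestrian a personal space $\phi_r=r^{-d}\phi(\cdot/r)$ and allowed $M$ crowds. Under velocity control, a pedestrian of crowd $j$ moves according to
$$dX^j_t=a^j_t\,dt+\sigma\,dW^j_t,\qquad X^j_0\sim\mu_j,\tag{1.1}$$
and the planner of that crowd minimizes the risk
$$J^j=\mathbb E\Big[\int_0^T\Big(\tfrac12|a_t^j|^2+\sum_{k=1}^M\lambda_{jk}\,\phi_r*m^k_t(X_t^j)\Big)dt+\Psi_j(X_T^j)\Big],\qquad m_t^k=\mathcal L(X^k_t).\tag{1.2}$$

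The analysis of equilibria in [1] uses two hypotheses. Symmetry of $\Lambda=(\lambda_{jk})$ reduces the game to one optimization problem, and a convexity condition gives a sufficient maximum principle. When $\lambda_{jj}>0$, that condition requires $\phi$ to be positive definite. The kernel proposed in [1], a slightly mollified indicator of a ball, is not positive definite. Later, Bensoussan, Huang and Laurière [2] derived necessary conditions for equilibria between planners, and Fujii [5] proved existence under sufficient conditions that include convexity. These works leave open what happens without symmetry and convexity.

We ask for which pairs $(\phi,\Lambda)$ the game is always solvable. The answer involves Kolmogorov's condition from the theory of reversible Markov chains [9]:
$$\lambda_{j_1j_2}\lambda_{j_2j_3}\cdots\lambda_{j_Lj_1}=\lambda_{j_2j_1}\lambda_{j_3j_2}\cdots\lambda_{j_1j_L}\quad\text{for all distinct }j_1,\dots,j_L,\ L\ge3.\tag{K}$$
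It holds for symmetric matrices, for any two crowds, and for hierarchies, in which the aversions between crowds form no directed cycle.

Our results are collected in Table 1. They assume that $\phi$ is a smooth even density supported in the unit ball and that $\Lambda$ is nonnegative with positive diagonal. A *scenario* is a choice of horizon, initial laws and final costs. We write $\underline\lambda$ and $\overline\lambda$ for the smallest and largest diagonal entries of $\Lambda$, and $\|\Lambda\|$ for its largest row sum. The positive constants $c_\phi,C_\phi$ depend only on $\phi$.

| Kernel and matrix | Noise | Conclusion |
|---|---|---|
| $\phi$ is positive definite, or (K) holds | any $\sigma>0$ | every scenario has an equilibrium |
| arbitrary | $\sigma^4r^{d-2}\ge C_\phi\Vert\Lambda\Vert$ | every scenario has an equilibrium |
| $\phi$ is not positive definite, and (K) fails | $0<\sigma^4r^{d-2}\le c_\phi\underline\lambda^2/\overline\lambda$ | some smooth scenario has no $\varepsilon$-equilibrium, for some $\varepsilon>0$ |

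*Table 1*

The first row follows from standard arguments, a fixed point theorem and a weighted potential [13]. The contributions are the other two rows, chiefly the last. It applies to every such kernel and matrix in every dimension, and its noise bound involves neither $M$ nor the off-diagonal entries. In particular:

- An arbitrarily small change of a symmetric matrix can destroy guaranteed solvability at a fixed noise level.
- In the plane, shrinking the personal space does not change the noise needed to guarantee solvability.

The closest results in spirit concern finite congestion games. Harks and Klimm [6] and Harks, Klimm and Matuschke [7] characterize the costs that guarantee pure equilibria for all strategy sets. Here the strategy sets cannot be designed. They are convex sets of path laws, and the running cost is prescribed. We use the scenario alone to embed a cyclic matching pennies game of the type introduced by Jordan [8].

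The construction exploits symmetry breaking by repulsive kernels that are not positive definite, a phenomenon known in mathematical physics; see Lewin and Nam [12]. Detailed balance, which is closely related to (K), is also assumed for multi-species aggregation–diffusion systems, where it is believed to be only a technical requirement for well-posedness [3]. For the crowd game it marks a real obstruction.

Section 2 fixes the setting. Section 3 treats one planner's problem, Section 4 the game, and Section 5 an example. Three technical proofs are placed in the appendix.

## 2 Preliminaries

Throughout, $d\ge1$, $r>0$, $\sigma>0$, and the following hold.

**(A1)** $\phi\in C^\infty(\mathbb R^d)$ is an even probability density supported in the closed unit ball.

**(A2)** $\lambda_{jk}\ge0$ and $\lambda_{jj}>0$ for all $j,k$.

By Bochner's theorem, $\phi$ is positive definite if and only if $\hat\phi(\xi)=\int\phi(x)\cos(\xi\cdot x)\,dx$ is nonnegative.

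**Definition 2.1.** A *scenario* consists of $T>0$, laws $\mu_j$ with finite second moments, and Lipschitz functions $\Psi_j$. It is *smooth* if the $\mu_j$ have $C_c^\infty$ densities and the $\Psi_j$ are $C^\infty$. Admissible controls are progressively measurable $\mathbb R^d$-valued processes with $\mathbb E\int_0^T|a_t|^2dt<\infty$. A vector of admissible controls is an *$\varepsilon$-equilibrium* if no planner can lower (1.2) by more than $\varepsilon$ by a unilateral change. It is an *equilibrium* if this holds with $\varepsilon=0$.

This is the solution concept of the problem MFT-M in [1]. Individual pedestrians may act randomly, but each planner selects one flow of laws. Compact control sets, as used in [1], are covered by Remark 4.1.

The substitution $x=rx'$, $t=r^2t'/\sigma^2$, $a=\sigma^2a'/r$, followed by division of the risks by $\sigma^2$, is a bijection on scenarios. It replaces the parameters by
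$$r'=\sigma'=1,\qquad\Lambda'=r^{2-d}\sigma^{-4}\Lambda.\tag{2.1}$$
We therefore take $r=\sigma=1$ in Section 3 and in the proofs of the theorems.

Let $\mathbb W_\mu$ be Wiener measure on $C([0,T];\mathbb R^d)$ with initial law $\mu$. Write $\omega$ for the canonical path, $P_t$ for the marginals of a path law $P$, and $H$ for relative entropy. We give
$$\mathcal S_\mu=\{P:\ P_0=\mu,\ H(P|\mathbb W_\mu)<\infty\}$$
the weak topology. The sublevel sets of $H(\cdot|\mathbb W_\mu)$ in $\mathcal S_\mu$ are convex and compact. The entropy inequality $\mathbb E^Pg\le H(P|P')+\log\mathbb E^{P'}e^g$ and Gaussian tails give
$$\mathbb E^P\sup_{t\le T}|\omega_t-\omega_0|^2\le C_T\big(1+H(P|\mathbb W_\mu)\big).\tag{2.2}$$
If $dX=a\,dt+dW$ and $X_0\sim\mu$, then
$$H(\mathcal L(X)|\mathbb W_\mu)\le\tfrac12\mathbb E\int_0^T|a_t|^2dt,\tag{2.3}$$
see [11]. By Girsanov's theorem, equality holds for bounded feedback controls.

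For signed measures on $\mathbb R^d$ and on path space, respectively, put
$$Q(p,q)=\iint\phi(x-x')\,p(dx)\,q(dx'),\qquad B(P,P')=\int_0^TQ(P_t,P'_t)\,dt.$$
On probability measures, $B$ is symmetric, bounded and jointly continuous. We write $p(g)=\int g\,dp$, and $\|\cdot\|_{BL}$ for the bounded Lipschitz norm on measures. The space $C_b^\infty$ consists of the bounded smooth functions whose derivatives of every order are bounded.

## 3 Single-crowd problem

### 3.1 Best responses

Against fixed opponents, a planner minimizes over $\mathcal S_\mu$ a functional
$$F(P)=H(P|\mathbb W_\mu)+\lambda B(P,P)+\mathbb E^P\Big[\int_0^TU(t,\omega_t)\,dt+\Psi(\omega_T)\Big].\tag{3.1}$$
Here $\lambda\ge0$, $\Psi$ is Lipschitz, and $U(t,\cdot)=\sum_k\lambda_k\phi*P^k_t$ is a finite sum with $\lambda_k\ge0$.

**Proposition 3.1.** *$F$ has compact sublevel sets, and hence minimizers. Let $P$ be a minimizer, set $V=U+2\lambda\phi*P_t$, and define*
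$$u(t,x)=-\log\mathbb E\exp\Big(-\int_t^TV(s,x+W_{s-t})\,ds-\Psi(x+W_{T-t})\Big).$$
*Then $P$ is generated by the feedback $-\nabla u$, which is bounded by $\operatorname{Lip}\Psi+T\|\nabla V\|_\infty$. Moreover,*
$$F(P')-F(P)=H(P'|P)+\lambda B(P'-P,P'-P),\qquad P'\in\mathcal S_\mu.\tag{3.2}$$

*Proof.* By (2.2), the map $P\mapsto P_T(\Psi)$ is continuous on entropy sublevel sets and is $O(1+\sqrt H)$. This gives the first claim.

Define $P^V$ by
$$\frac{dP^V}{d\mathbb W_\mu}=\exp\Big(u(0,\omega_0)-\int_0^TV(t,\omega_t)\,dt-\Psi(\omega_T)\Big).\tag{3.3}$$
By the logarithmic transformation [4, Chapter VI], $u$ is the value function for the running cost $\frac12|a|^2+V$ and final cost $\Psi$, and $P^V$ is the law of the solution of $dX=-\nabla u\,dt+dW$. The gradient bound follows from the formula for $u$. The drift is smooth in $x$ for $t<T$, so the solution is strong.

Expanding $B$ around $P$ gives
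$$F(P')=H(P'|P^V)+\lambda B(P'-P,P'-P)+\text{const}.$$
Take $P'=(1-s)P+sP^V$. Convexity of entropy gives $0\le F(P')-F(P)\le-sH(P|P^V)+O(s^2)$. Hence $P=P^V$, and (3.2) follows. ∎

### 3.2 Uniqueness of the best response

If $\phi$ is positive definite, (3.2) shows that the minimizer is unique. For other kernels, uniqueness holds under weak aversion, with no restriction on the horizon.

**Proposition 3.2.** *There is $C_\phi$ such that $F$ has a unique minimizer whenever $\lambda+\sum_k\lambda_k\le1/C_\phi$, for all $T$, $\mu$, $\Psi$ and $P^k$.*

The proof is given in Appendix 6.1.

### 3.3 A crowd that acts as a switch

Suppose that $\phi$ is not positive definite, and fix a unit vector $e$. The Fourier transform $(\xi\cdot e)^2\hat\phi(\xi)$ of $-\partial_e^2\phi$ is negative somewhere. So there are points $x_1,\dots,x_n$ for which
$$G^0=\big(-\partial_e^2\phi(x_i-x_l)\big)_{i,l}$$
is not positive semidefinite. Take $n$ minimal. Then the points are distinct, and a vector $w$ with $w^\top G^0w<0$ has no zero entry. In particular, the lowest eigenvalue of $G^0$ is simple. Let $w^0$ be a corresponding eigenvector with $\sum_i|w_i^0|=1$.

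For $\ell>0$ put
$$D_i^\ell=\tfrac12(\delta_{x_i+\ell e}-\delta_{x_i-\ell e}),\qquad G^\ell_{il}=\int_0^1Q(D_i^{s\ell},D_l^{s\ell})\,ds.$$
Taylor's formula gives $3G^\ell/\ell^2\to G^0$ as $\ell\to0$. Hence there is $\ell_0>0$ such that, for $\ell\le\ell_0$, the lowest eigenvalue of $G^\ell$ is negative and simple, with an eigenvector $w^\ell$ that has no zero entry. We normalize so that $\sum_i|w^\ell_i|=1$ and $w^\ell\to w^0$. We also take $10\ell_0<1$ and $10\ell_0<|x_i-x_l|$ for $i\ne l$. Finally, set
$$\eta^\ell=\sum_iw_i^\ell D_i^\ell.$$

**Proposition 3.3.** *For $0<\ell\le\ell_0$ and $\delta>0$ there is $\theta>0$ with the following property. Let $\lambda T^2\le\theta$, $\lambda T\ge1/\theta$ and $U=0$. Then there are a law $\mu$ with a $C_c^\infty$ density and functions $\Psi,\chi\in C_b^\infty$ such that the compact set $\mathcal K=\{P_T:P\text{ minimizes }F\}$ satisfies*
$$\operatorname*{argmin}_{p\in\mathcal K}p(\chi)=\{\bar m+s\eta:\ s\in S\},\qquad\{-1,1\}\subset S\subset[-1,1]\setminus\{0\}.$$
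*Here $\bar m$ is a probability measure and $\|\eta-\eta^\ell\|_{BL}\le\delta$.*

The proof is given in Appendix 6.2. We call such a crowd a *switch of size $\ell$*.

**Remark 3.1.** The crowd starts in groups near the points $x_i$. In one optimal plan, most of group $i$ steps by about $\ell\operatorname{sgn}(w_i^\ell)e$. In another, all steps are reversed. Splitting the crowd evenly between the two plans is strictly worse, which is why $0\notin S$.

## 4 Multi-crowd game

### 4.1 The game on path laws

Consider the game with strategy sets $\mathcal S_{\mu_j}$ and costs
$$H(P^j|\mathbb W_{\mu_j})+\sum_k\lambda_{jk}B(P^j,P^k)+P_T^j(\Psi_j).\tag{4.1}$$
By (2.3) and Proposition 3.1, the best attainable cost against given opponents is the same in (1.2) and (4.1). Consequently, an equilibrium of (4.1) yields an equilibrium of (1.2) in bounded feedback controls. Conversely, the laws of an $\varepsilon$-equilibrium of (1.2) form an $\varepsilon$-equilibrium of (4.1). It suffices to study (4.1).

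**Remark 4.1.** In the original units, all these feedbacks are bounded by $\max_j\operatorname{Lip}\Psi_j+2T\|\Lambda\|\|\nabla\phi_r\|_\infty$. Both theorems below therefore remain valid if controls are restricted to feedback form, or to a compact set containing the centered ball of this scenario-dependent radius.

### 4.2 Existence of equilibria

**Theorem 4.1.** *Assume (A1)–(A2). Every scenario has an equilibrium in each of the following cases:*

1. *$\phi$ is positive definite;*
2. *$\sigma^4r^{d-2}\ge C_\phi\|\Lambda\|$;*
3. *$\Lambda$ satisfies (K).*

*Proof.* In cases 1 and 2, best responses are unique by Section 3.2. Their drifts are uniformly bounded, so they lie in a fixed product of entropy sublevel sets. Lower semicontinuity of $F$ and continuity of $B$ show that the best response map has a closed graph. It is thus a continuous self-map of a compact convex set, and the Schauder–Tychonoff theorem gives a fixed point.

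In case 3, draw an edge $j\to k$ when $j\ne k$ and $\lambda_{jk}>0$. An edge inside a strongly connected class $I$ lies on a directed cycle, so by (K) the reverse edge is present too. The ratios $\lambda_{jk}/\lambda_{kj}$ have product one along every closed walk in $I$. Hence there are $\pi_j>0$ with $\pi_j\lambda_{jk}=\pi_k\lambda_{kj}$ on $I$.

Order the classes so that edges leaving a class point to earlier classes, and treat them in that order. For $j\in I$, let $F_j$ be (3.1) with $\lambda=\lambda_{jj}$ and with the field $U$ generated by the earlier classes. The functional
$$\sum_{j\in I}\pi_j\Big(F_j(P^j)+\tfrac12\sum_{k\in I\setminus\{j\}}\lambda_{jk}B(P^j,P^k)\Big)$$
attains its minimum. As a function of $P^j$, it equals $\pi_j$ times (4.1) plus a constant. A minimizer therefore consists of best responses, and later classes do not affect the costs in $I$. ∎

### 4.3 Nonexistence of equilibria

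**Theorem 4.2.** *Let $\phi$ satisfy (A1) and not be positive definite. There is $c_\phi>0$ with the following property. If $\Lambda$, of any size, satisfies (A2) and violates (K), and if*
$$0<\sigma^4r^{d-2}\le c_\phi\,\underline\lambda^2/\overline\lambda,$$
*then there are a smooth scenario and an $\varepsilon>0$ for which no $\varepsilon$-equilibrium exists.*

We turn the crowds of an unbalanced cycle into switches and let them arrive at one place with large relative velocities. They then interact only briefly, so the interaction does no more than select among each switch's optimal plans. The first lemma, proved in Appendix 6.3, provides the relative positions $\zeta_j$ and relative velocities $\nu_j$.

**Lemma 4.1.** *Let $L\ge3$ and $c_1,\dots,c_L>0$, with $c_1\ge6c_j$ for $j\ge3$. Let $f_j^\pm$ be continuous on $[-2,2]$ with $|f_j^\pm(\zeta)-\zeta|\le1/10$. Then there are $\zeta_j\in[-2,2]$ and $\nu_j\ne0$ with $\sum\zeta_j=\sum\nu_j=0$ such that the numbers*
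$$q_j=f_j^{\operatorname{sgn}\nu_j}(\zeta_j)/\nu_j$$
*satisfy $|q_j|=1/c_j$ and $q_1\cdots q_L<0$.*

**Lemma 4.2.** *Let $F_1,\dots,F_L$ be real functions with compact sublevel sets on metric spaces. Let $R_n\to\infty$ and $\varepsilon_n\to0$. Suppose that $p^n$ is an $\varepsilon_n$-equilibrium for the costs $R_nF_j(p_j)+\Gamma_j^n(p)$, and that all $F_j(p^n_j)$ are bounded. Suppose also that, along any subsequence, $\Gamma_j^n(q^n)\to\Gamma_j(q)\in\mathbb R$ whenever $q^n\to q$ with all $F_k(q_k^n)$ bounded. Then the game with costs $\Gamma_j$ and strategy sets $\operatorname{argmin}F_j$ has an equilibrium.*

*Proof.* Pass to a subsequence with $p^n\to p$. For $q_j\in\operatorname{argmin}F_j$,
$$0\le R_n\big(F_j(p_j^n)-\min F_j\big)\le\Gamma_j^n(q_j,p^n_{-j})-\Gamma_j^n(p^n)+\varepsilon_n.$$
The right side converges. Hence $p_j$ minimizes $F_j$, and $\Gamma_j(p)\le\Gamma_j(q_j,p_{-j})$. ∎

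*Proof of Theorem 4.2.*

**Step 1: constants depending only on $\phi$.** Define
$$\Phi^+(x)=\int_{-\infty}^0\phi(x+se)\,ds,\qquad\Phi^-(x)=-\int_0^\infty\phi(x+se)\,ds.$$
Both belong to $C_b^\infty$, and $\partial_e\Phi^\pm=\phi$. As $\ell',\ell''\to0$, uniformly in $z$,
$$\frac1{\ell'\ell''}\iint\Phi^\pm(x-x'+ze)\,\eta^{\ell'}(dx)\,\eta^{\ell''}(dx')\longrightarrow f(z):=-\sum_{i,l}w^0_iw^0_l\,\partial_e\phi(x_i-x_l+ze).$$
Since $\partial_e\phi$ is odd, $f(0)=0$. Also $f'(0)=(w^0)^\top G^0w^0=:-\gamma<0$.

Choose $h>0$ small, then $\ell\le\ell_0/6$ small, and then $\delta>0$ small. We obtain
$$\Big|\frac{-1}{\gamma h\ell'\ell''}\iint\Phi^\pm(x-x'+h\zeta e)\,\eta(dx)\,\eta'(dx')-\zeta\Big|\le\frac1{10},\qquad|\zeta|\le2,\tag{4.2}$$
whenever $\ell',\ell''\in\{\ell,6\ell\}$ and $\eta,\eta'$ have total variation at most one and lie within $\delta$ of $\eta^{\ell'},\eta^{\ell''}$ in $\|\cdot\|_{BL}$.

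Let $\theta$ work in Proposition 3.3 for this $\delta$ and both sizes. Set $c_\phi=\theta^3$ and $T=(\theta/\overline\lambda)^{1/2}$. The hypothesis, with $r=\sigma=1$, gives $\lambda_{jj}T^2\le\theta$ and $\lambda_{jj}T\ge1/\theta$ for every $j$.

**Step 2: a cycle without chords.** Take a shortest cycle violating (K). Label it $1,\dots,L$, with indices modulo $L$, so that $\prod\lambda_{j,j+1}>\prod\lambda_{j+1,j}$.

We claim that $\lambda_{jk}=\lambda_{kj}=0$ for distinct nonadjacent $j,k$ on the cycle. Let $A,A'$ be the forward and backward products on the arc from $j$ to $k$, and $C,C'$ those on the arc from $k$ to $j$. Minimality gives
$$A\lambda_{kj}=A'\lambda_{jk},\qquad C\lambda_{jk}=C'\lambda_{kj}.$$
Since $A,C>0$, if one of $\lambda_{jk},\lambda_{kj}$ is positive then both are. Multiplying the identities then gives $AC=A'C'$, a contradiction.

The ratios $\rho_j=\lambda_{j,j-1}/\lambda_{j,j+1}$ have product less than one. Choose $x>0$ with $\prod(\rho_j+x)=1$, and positive numbers $k_j$ with $k_j=(\rho_j+x)k_{j-1}$. Then
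$$\lambda_{j,j+1}k_j>\lambda_{j,j-1}k_{j-1}\quad\text{for all }j.\tag{4.3}$$
Rotate the labels so that $k_1=\min_jk_j$.

**Step 3: the switches and their couplings.** Put $\ell_2=6\ell$, and $\ell_j=\ell$ for $j\ne2$. For each $j\le L$, take a switch of size $\ell_j$ with $\lambda=\lambda_{jj}$. Denote its objects by $\mu_j,\Psi_j,\chi_j,F_j,\mathcal K_j,\bar m_j,\eta_j,S_j$.

Let $f_j^\pm(\zeta)$ be the normalized integral in (4.2) for the pair $\eta_j,\eta_{j+1}$, and let $c_j=\ell_j\ell_{j+1}/k_j$. Then $c_1\ge6c_j$ for $j\ge3$, so Lemma 4.1 supplies $\zeta_j,\nu_j,q_j$. Define
$$I_j(p,p')=\frac1{\nu_j}\iint\Phi^{\operatorname{sgn}\nu_j}(x-x'+h\zeta_je)\,p(dx)\,p'(dx').$$
The couplings $\kappa_j=I_j(\eta_j,\eta_{j+1})=-\gamma h\ell_j\ell_{j+1}q_j$ satisfy
$$|\kappa_j|=\gamma hk_j,\qquad\prod_j(-\kappa_j)<0.\tag{4.4}$$

**Step 4: a reduced game without equilibrium.** For $p\in\prod\mathcal K_j$ set
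$$\Gamma_j(p)=\lambda_{j,j+1}I_j(p_j,\,p_{j+1}-\bar m_{j+1})+\lambda_{j,j-1}I_{j-1}(p_{j-1}-\bar m_{j-1},\,p_j).$$
First restrict the strategies to $p_j=\bar m_j+s_j\eta_j$ with $s_j\in S_j$. Up to terms independent of $s_j$, player $j$ pays
$$s_j\big(\lambda_{j,j+1}\kappa_js_{j+1}+\lambda_{j,j-1}\kappa_{j-1}s_{j-1}\big).$$

Suppose that $s$ is an equilibrium, and choose $j$ with $|s_{j+1}|$ maximal. This maximum is positive because $0\notin S_{j+1}$. By (4.3) and (4.4), the bracket has the sign of $\kappa_js_{j+1}$. Thus $s_j=\operatorname{sgn}(-\kappa_js_{j+1})$. Now $|s_j|=1$ is maximal, and the argument can be repeated around the cycle. It gives $|s_j|=1$ and $s_j=\operatorname{sgn}(-\kappa_j)s_{j+1}$ for all $j$, contradicting (4.4).

Apply Lemma 4.2 to the continuous functions $p_j\mapsto p_j(\chi_j)$ on $\mathcal K_j$. It follows that, for some large $\Theta$,
$$\text{the game with costs }\Theta\,p_j(\chi_j)+\Gamma_j(p)\text{ on }\textstyle\prod_j\mathcal K_j\text{ has no equilibrium.}\tag{4.5}$$
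Fix this $\Theta$.

**Step 5: the scenario.** Since $\sum\zeta_j=\sum\nu_j=0$, there are numbers $z_j,v_j$ with $z_j-z_{j+1}=h\zeta_j$ and $v_j-v_{j+1}=\nu_j$. Define $g_j\in C_b^\infty$ by
$$g_j(x)=\Theta\chi_j(x)-\lambda_{j,j+1}I_j(\delta_x,\bar m_{j+1})-\lambda_{j,j-1}I_{j-1}(\bar m_{j-1},\delta_x).$$
For $R\ge1$, give crowd $j\le L$ the initial law $\mu_j$ translated by $(z_j-Rv_jT)e$, and the final cost
$$(\Psi_j+R^{-1}g_j)(x-z_je)-Rv_j\,e\cdot x.\tag{4.6}$$
Give every other crowd the initial density $\phi(\cdot-R^2e)$ and final cost zero. This scenario is smooth.

Write the position in crowd $j\le L$ as $X^j_t+(z_j-Rv_j(T-t))e$, and let $P^j\in\mathcal S_{\mu_j}$ be the law of $X^j$. By the Cameron–Martin formula, the entropy of the law of the actual position is
$$H(P^j|\mathbb W_{\mu_j})+Rv_j\,e\cdot\mathbb E[X_T^j-X_0^j]+\tfrac12R^2v_j^2T.$$
The middle term cancels the linear part of (4.6), up to a constant. Hence, up to a constant, $R$ times the cost of crowd $j$ equals
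$$RF_j(P^j)+P^j_T(g_j)+\lambda_{j,j+1}I_j^R+\lambda_{j,j-1}I_{j-1}^R+E_j^R.\tag{4.7}$$
Here $E_j^R$ is $R$ times the interaction with the crowds off the cycle. With $X^j$ and $X^{j+1}$ independent, the substitution $s=R(T-t)$ gives
$$I_j^R=\int_0^{RT}\mathbb E\,\phi\big(X^j_{T-s/R}-X^{j+1}_{T-s/R}+(h\zeta_j-s\nu_j)e\big)\,ds.$$

**Step 6: the limit $R\to\infty$.** Suppose that $R^{-2}$-equilibria exist along a sequence $R\to\infty$. Before multiplication by $R$, all interaction costs are bounded uniformly in $R$. Comparison with a fixed strategy in the moving frame therefore bounds $F_j(P^j)$ for $j\le L$. Comparison with the zero control bounds the entropies of the other crowds.

Keep those other crowds at their approximate equilibrium strategies. Consider any strategies on the cycle with all $F_j$ bounded. By (2.2) and Chebyshev's inequality, $E_j^R=O(R^{-3})$. For the same reason, and since $\nu_j\ne0$, the integrand of $I_j^R$ is at most $C/(1+s^2)$. If the strategies converge weakly to $(P^j)$, dominated convergence gives
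$$I_j^R\longrightarrow\int_0^\infty\!\!\iint\phi\big(x-x'+(h\zeta_j-s\nu_j)e\big)P_T^j(dx)P_T^{j+1}(dx')\,ds=I_j(P^j_T,P^{j+1}_T).$$
So the terms of (4.7) after the first converge to $\Theta P^j_T(\chi_j)+\Gamma_j(P^1_T,\dots,P_T^L)$.

Lemma 4.2, with tolerance $R\cdot R^{-2}\to0$, now yields an equilibrium of the game in (4.5). This is a contradiction. Hence, for all large $R$, the scenario has no $R^{-2}$-equilibrium. ∎

### 4.4 The critical noise

Let $\sigma_*(r,\Lambda)$ be the supremum of the $\sigma>0$ for which some scenario has no equilibrium, with $\sup\emptyset=0$. Theorems 4.1 and 4.2 and the scaling (2.1) give the following characterization.

**Corollary 4.1.** *Assume (A1)–(A2). Then $\sigma_*(r,\Lambda)=0$ if and only if $\phi$ is positive definite or $\Lambda$ satisfies (K). Otherwise,*
$$\sigma_*(r,\Lambda)=r^{(2-d)/4}\sigma_*(1,\Lambda),\qquad c_\phi\,\underline\lambda^2/\overline\lambda\le\sigma_*(1,\Lambda)^4\le C_\phi\|\Lambda\|.$$

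**Remark 4.2.** The scenario and the gap $\varepsilon$ in Theorem 4.2 depend on the parameters, including the off-diagonal entries of $\Lambda$. We give no explicit lower bound on $\varepsilon$, and we do not decide solvability at noise levels between the two bounds.

**Remark 4.3.** The first-order optimality system has a solution in every scenario. Indeed, set $V_j=2\lambda_{jj}\phi*P_t^j+\sum_{k\ne j}\lambda_{jk}\phi*P_t^k$. The law $P^{V_j}$ in (3.3) is the unique minimizer of (3.1) with $\lambda=0$ and $U=V_j$. The fixed point argument of Theorem 4.1 therefore applies to $(P^j)\mapsto(P^{V_j})$. In the scenarios of Theorem 4.2, the coupled adjoint and Fokker–Planck equations are thus solvable, but none of their solutions is an $\varepsilon$-equilibrium.

### 4.5 Finite crowds

In the particle game N-M of [1], each crowd has $N$ pedestrians, and empirical measures replace the laws in (1.2). Take independent initial positions, and let all pedestrians of crowd $j$ use one bounded feedback $a^j(t,x)$ of their own position, chosen by their planner.

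**Corollary 4.2.** *For the scenario and the $\varepsilon$ of Theorem 4.2, this game has no $\varepsilon/2$-equilibrium when $N\ge2\overline\lambda T\|\phi_r\|_\infty/\varepsilon$.*

*Proof.* The pedestrians are independent. So the risk of a member of crowd $j$ equals (1.2) plus
$$\frac{\lambda_{jj}}N\int_0^T\big(\phi_r(0)-m^j_t(\phi_r*m_t^j)\big)\,dt.$$
As the controls vary, this term stays in an interval of length at most $\varepsilon/2$. Mean-field best responses are bounded feedbacks, so an $\varepsilon/2$-equilibrium would be an $\varepsilon$-equilibrium of (1.2). ∎

## 5 Example

Let $d=2$. Let $\phi$ be the normalized indicator of a disc, smoothed by an even mollifier of smaller radius and scaled to satisfy (A1). It is constant near the origin. A positive definite function with this property is constant everywhere, so $\phi$ is not positive definite. Consider three crowds with
$$\Lambda_\varrho=\begin{pmatrix}1&1+\varrho&1\\1&1&1\\1&1&1\end{pmatrix},\qquad0\le\varrho\le1.$$
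The two cycle products are $1+\varrho$ and $1$. Corollary 4.1 gives
$$\sigma_*(r,\Lambda_0)=0,\qquad c_\phi\le\sigma_*(r,\Lambda_\varrho)^4\le4C_\phi\quad\text{for all }r>0,\ 0<\varrho\le1.$$
The critical noise jumps as soon as the first crowd minds the second slightly more than the reverse, and it does not depend on $r$. Solvability in all scenarios and at all noise levels returns if one crowd is removed, or if $\phi_r$ is replaced by the positive definite kernel $\phi_{r/2}*\phi_{r/2}$.

## 6 Appendix

### 6.1 Proof of Proposition 3.2

Put $\lambda_*=\lambda+\sum_k\lambda_k$. Choose $C_\phi$ so that $\lambda_*\le1/C_\phi$ implies
$$\lambda_*\|\phi\|_\infty\le\tfrac18,\qquad\tfrac43d^2\lambda_*\|\nabla^2\phi\|_\infty\le\tfrac12,\qquad\lambda_*\big(8+(4d+2)\|\phi\|_\infty\big)<1.\tag{6.1}$$
Let $P,P'$ be minimizers with drifts $b=-\nabla u$ and $b'$, and with marginals $m_t,m'_t$. Write $\rho_t=m_t'-m_t$. By (3.2) and Girsanov's theorem,
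$$\mathsf H:=H(P'|P)=\tfrac12\int_0^T\!\!\int|b'-b|^2m'_t\,dx\,dt=-\lambda\int_0^TQ(\rho_t,\rho_t)\,dt.\tag{6.2}$$
Pinsker's inequality gives $|Q(\rho_t,\rho_t)|\le2\|\phi\|_\infty\mathsf H$ for all $t$. We use this bound outside $I=[1,T-2d]$, on a set of length at most $2d+1$. If $I$ is nonempty, we estimate its contribution as follows.

*Density bound.* Let $t\in I$ and condition on the path outside $(t-1,t+1)$. By (3.3), the conditional law under $P$ is a Brownian bridge reweighted by $\exp(-\int_{t-1}^{t+1}V)$. The midpoint of the bridge has density at most $\pi^{-d/2}$, and $0\le V\le2\lambda_*\|\phi\|_\infty\le1/4$. Hence $m_t\le\pi^{-d/2}\exp(1/2)\le1$. Likewise $m'_t\le1$.

*Semiconcavity.* We use the usual comparison of shifted controls. Let $\tau=2d$ and $t\le T-\tau$, and let $a$ be optimal for $u(t,x)$. From $x\pm y$, use $a\mp y/\tau$ on $[t,t+\tau]$ and $a$ afterwards. Both paths join the optimal one at time $t+\tau$. Therefore
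$$u(t,x+y)+u(t,x-y)-2u(t,x)\le\Big(\frac1\tau+\frac\tau3\|\nabla^2V\|_\infty\Big)|y|^2.$$
Since $\|\nabla^2V\|_\infty\le2\lambda_*\|\nabla^2\phi\|_\infty$, (6.1) gives $\Delta u\le1$ on $I$.

*Energy estimate.* We have
$$\partial_t\rho=\tfrac12\Delta\rho-\operatorname{div}\big(b\rho+(b'-b)m'\big).$$
By the density bound, $\rho_1\in L^2$ and the flux lies in $L^2(I\times\mathbb R^d)$. Thus $\rho\in C(I;L^2)\cap L^2(I;H^1)$, and the energy identity for the heat equation applies.

The inequality $2\int\rho\,b\cdot\nabla\rho\le\|\rho\|_2^2$ follows from $\Delta u\le1$ for test functions, and extends to $H^1$ because $b$ is bounded. Using Young's inequality and $m'\le1$, we get
$$\frac d{dt}\|\rho\|_2^2\le\|\rho\|_2^2-\tfrac12\|\nabla\rho\|_2^2+2\int|b'-b|^2m'\le Q(\rho,\rho)+2\int|b'-b|^2m'.$$
The last step uses Plancherel's theorem and $\hat\phi(\xi)\ge1-|\xi|^2/2$, which follows from (A1).

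Relative entropy dominates the squared Hellinger distance, so
$$\|\rho_1\|_2^2\le4\int\big(\sqrt{m_1'}-\sqrt{m_1}\big)^2\le4\mathsf H.$$
Integration over $I$ gives $-\int_IQ(\rho_t,\rho_t)\,dt\le8\mathsf H$.

Now (6.2) yields $\mathsf H\le\lambda\big(8+(4d+2)\|\phi\|_\infty\big)\mathsf H$. By (6.1), $\mathsf H=0$, so $P=P'$. ∎

### 6.2 Proof of Proposition 3.3

Write $w=w^\ell$ and $G=G^\ell$.

**Step 1: a finite-dimensional problem.** Consider the $2n$ segments $\omega^{i,\pm}(s)=x_i\pm s\ell e$, $0\le s\le1$. For $y$ in the box $\{|y_i|\le|w_i|\text{ for all }i\}$, let
$$\Pi^y=\sum_{i,\pm}\frac{|w_i|\pm y_i}2\,\delta_{\omega^{i,\pm}}.$$
Let $B_1$ be the form $B$ with horizon one. Then $B_1(\Pi^y,\Pi^y)=\text{const}+\beta\cdot y+y^\top Gy$ for some $\beta\in\mathbb R^n$. The $2n$ endpoints are distinct, so there are $g,\psi\in C_c^\infty$ with $g(x_i\pm\ell e)=\mp\beta_i$ and $\psi(x_i\pm\ell e)=\pm w_i$.

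For $|\alpha|\le1$, define on path laws the bounded continuous functional
$$\mathcal E_\alpha(\Pi)=B_1(\Pi,\Pi)+\Pi_1(g+\alpha\psi).$$
It satisfies
$$\mathcal E_\alpha(\Pi^y)=\text{const}+y^\top Gy+\alpha\,w\cdot y.\tag{6.3}$$
On the box we have $|y|\le|w|$. The lowest eigenvalue of $G$ is negative and simple, so $y^\top Gy\ge w^\top Gw$, with equality only for $y=\pm w$. Also $|w\cdot y|\le|w|^2$. Thus all minimizers of (6.3) lie in $\{w,-w\}$, and for $\alpha=\pm1$ the only minimizer is $\mp w$.

Put $m^\pm=\Pi_1^{\pm w}$. Then $m^+-m^-=2\eta^\ell$ and $m^\pm(\psi)=\pm|w|^2$. Let $\mathcal B_\pm$ be the closed $\delta$-balls around $m^\pm$ in $\|\cdot\|_{BL}$. Decrease $\delta$ so that $\pm p(\psi)>0$ on $\mathcal B_\pm$ and $2\delta<\|\eta^\ell\|_{BL}$.

**Step 2: the data.** Let $\mu$ have density $\sum_i|w_i|T^{-d}\phi((x-x_i)/T)$. Define $\Psi^\circ\in C_b^\infty$ by
$$\exp(-\Psi^\circ(x))=\exp(-1/T)+\sum_{l,\pm}\exp\Big(-\frac{|x-x_l\mp2\ell e|^2}{2T}\Big).$$
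Let $P^\circ$ be the law (3.3) with $V=0$ and final cost $\Psi^\circ$. Take
$$\Psi=\Psi^\circ+\lambda T(g+\alpha\psi),$$
and write $\tilde P$ for the law of $(\omega_{sT})_{0\le s\le1}$ under $P$. Up to a constant,
$$\frac{F(P)}{\lambda T}=\frac{H(P|P^\circ)}{\lambda T}+\mathcal E_\alpha(\tilde P).\tag{6.4}$$

Given $\omega_0=x$, the law $P^\circ$ is a finite mixture. One component is Brownian motion, with unnormalized weight $\exp(-1/T)$. The others are the first halves of Brownian bridges of duration $2T$ from $x$ to $x_l\pm2\ell e$, with unnormalized weights
$$2^{-d/2}\exp\big(-|x-x_l\mp2\ell e|^2/(4T)\big).$$
Let $|x-x_i|\le T$ with $T$ small. The two weights with $l=i$ are comparable to $\exp(-\ell^2/T)$, and all others are at most $\exp(-12\ell^2/T)$. So each of these two bridges has probability bounded below, and the remaining components have exponentially small probability.

After the time change, the two bridges have means within $T$ of $\omega^{i,\pm}$ and Gaussian fluctuations of order $\sqrt T$. For $\varrho>0$, let $A_\varrho$ be the set of paths at uniform distance more than $\varrho$ from all $2n$ segments. We obtain $c_\varrho>0$ such that
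$$\tilde P^\circ(A_\varrho)\le\exp(-c_\varrho/T)\quad\text{for small }T.\tag{6.5}$$

**Step 3: location of the minimizers.** Take any sequence of parameters with $\lambda T^2\to0$, $\lambda T\to\infty$ and $\alpha\to\alpha_\infty$, and corresponding minimizers $P$. Then $T\to0$. Comparison with $P^\circ$ in (6.4) gives $H(P|P^\circ)\le C\lambda T$. The entropy inequality and (6.5) imply
$$\tilde P(A_\varrho)\le\frac T{c_\varrho}(C\lambda T+\log2)\longrightarrow0\quad\text{for every }\varrho>0.$$
Hence the laws $\tilde P$ are relatively compact. In view of their initial marginals, every limit has the form $\Pi^y$.

Fix a sign. Consider the competitor that, from a point near $x_i$, always follows the bridge toward $x_i\pm2\ell\operatorname{sgn}(w_i)e$. Its density with respect to $P^\circ$ is uniformly bounded, and its rescaled law tends to $\Pi^{\pm w}$. Since $\lambda T\to\infty$, (6.4) gives $\mathcal E_{\alpha_\infty}(\Pi^y)\le\mathcal E_{\alpha_\infty}(\Pi^{\pm w})$ for both signs. So $y$ minimizes (6.3) with $\alpha=\alpha_\infty$.

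Because the sequence was arbitrary, there is $\theta>0$ such that the following holds whenever $\lambda T^2\le\theta$ and $\lambda T\ge1/\theta$. For every $|\alpha|\le1$, all minimizers have $P_T\in\mathcal B_+\cup\mathcal B_-$. For $\alpha=\pm1$, they have $P_T\in\mathcal B_\mp$.

Fix such $\lambda$ and $T$. The set of $\alpha$ for which some minimizer has $P_T\in\mathcal B_+$ is closed, by compactness and lower semicontinuity. So is the corresponding set for $\mathcal B_-$. These two nonempty sets cover $[-1,1]$, so they intersect. Fix $\alpha$ in the intersection. Then $\mathcal K$ is the union of the nonempty compact sets $\mathcal K_\pm=\mathcal K\cap\mathcal B_\pm$.

**Step 4: selecting a segment.** Choose $\varphi_k\in C_c^\infty$, $k\ge1$, separating finite signed measures and scaled so that $\|\varphi_k\|_{C^k}\le2^{-k}$. Then $\langle p,q\rangle=\sum_kp(\varphi_k)q(\varphi_k)$ is an inner product, and it is weakly continuous on probability measures.

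For $p\in\mathcal K_+$ and $q\in\mathcal K_-$, let
$$o(p,q)=\frac{|q(\psi)|\,p+p(\psi)\,q}{p(\psi)+|q(\psi)|}.$$
This is the point of the segment $[p,q]$ at which $\psi$ has integral zero. Let $o_*$ be such a point of maximal norm, and put
$$\chi_0=\langle o_*,o_*\rangle-\sum_ko_*(\varphi_k)\varphi_k\in C_b^\infty.$$
By the Cauchy–Schwarz inequality, $o(p,q)(\chi_0)\ge0$, with equality exactly when $o(p,q)=o_*$. Equivalently,
$$\frac{p(\chi_0)}{p(\psi)}+\frac{q(\chi_0)}{|q(\psi)|}\ge0,$$
with the same equality case. If $\kappa$ is the minimum of the first term over $\mathcal K_+$, the minimum of the second over $\mathcal K_-$ is therefore $-\kappa$.

Set $\chi=\chi_0-\kappa\psi$. Its integral is nonnegative on $\mathcal K$, and vanishes on a compact set $Z$ that meets both $\mathcal K_+$ and $\mathcal K_-$. For all $p\in Z\cap\mathcal K_+$ and $q\in Z\cap\mathcal K_-$, the point $o_*$ lies strictly between $p$ and $q$. Hence $Z$ lies on one line.

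The integral of $\psi$ is strictly monotone along this line, so the extreme points of $Z$ are some $p_+\in\mathcal K_+$ and $p_-\in\mathcal K_-$. Put $\bar m=(p_++p_-)/2$ and $\eta=(p_+-p_-)/2$. Then $\|\eta-\eta^\ell\|_{BL}\le\delta$, and $Z=\{\bar m+s\eta:s\in S\}$ with $\{-1,1\}\subset S\subset[-1,1]$. Finally,
$$\|\bar m-m^\pm\|_{BL}\ge\|\eta^\ell\|_{BL}-\delta>\delta,$$
so $\bar m\notin\mathcal K$ and $0\notin S$. ∎

### 6.3 Proof of Lemma 4.1

Choose $\zeta_3,\dots,\zeta_L\in\{-2,-1,1\}$ with sum $-1$. For $j\ge3$ and a sign $\tau_j$, put
$$\nu_j=\tau_jc_j\,|f_j^{\tau_j}(\zeta_j)|.$$
Then $0<|\nu_j|\le2.1c_j\le0.35c_1$ and $q_j=\tau_j\operatorname{sgn}(\zeta_j)/c_j$.

Choose $\tau_3,\dots,\tau_{L-1}$ successively, each opposite in sign to the sum of the $\nu_j$ already chosen. The partial sums then stay in $[-0.35c_1,0.35c_1]$. Choose $\tau_L$ so that $q_3\cdots q_L>0$. The sum $\Sigma=\sum_{j\ge3}\nu_j$ satisfies $|\Sigma|\le0.7c_1$.

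Let $\tau$ be a sign with $\tau\Sigma\le0$. Let $\alpha$ be the largest zero of $f_2^{-\tau}$, and let $1-\beta$ be the largest zero of $f_1^\tau$. Both zeros lie in $[-0.1,0.1]$. The continuous function
$$\zeta\mapsto c_1f_1^\tau(1-\zeta)-c_2f_2^{-\tau}(\zeta)$$
is at least $0.8c_1$ at $\alpha$ and is negative at $\beta$. It therefore equals $|\Sigma|$ at some $\zeta_2\in(\alpha,\beta)$. Set
$$\zeta_1=1-\zeta_2,\qquad\nu_1=\tau c_1f_1^\tau(\zeta_1),\qquad\nu_2=-\tau c_2f_2^{-\tau}(\zeta_2).$$
Both function values are positive, so $q_1=\tau/c_1$ and $q_2=-\tau/c_2$. Moreover, $\nu_1+\nu_2=\tau|\Sigma|=-\Sigma$. Thus $\sum\zeta_j=\sum\nu_j=0$ and $q_1\cdots q_L<0$. ∎

## References

[1] A. Aurell and B. Djehiche, Mean-field type modeling of nonlocal crowd aversion in pedestrian crowd dynamics, *SIAM J. Control Optim.* 56 (2018), 434–455. arXiv:1701.09118.

[2] A. Bensoussan, T. Huang and M. Laurière, Mean field control and mean field game models with several populations, arXiv:1810.00783.

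[3] J. A. Carrillo, Y. Salmaniw and J. Skrzeczkowski, Well-posedness of aggregation-diffusion systems with irregular kernels, arXiv:2406.09227.

[4] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[5] M. Fujii, Probabilistic approach to mean field games and mean field type control problems with multiple populations, arXiv:1911.11501.

[6] T. Harks and M. Klimm, On the existence of pure Nash equilibria in weighted congestion games, *Math. Oper. Res.* 37 (2012), 419–436.

[7] T. Harks, M. Klimm and J. Matuschke, Pure Nash equilibria in resource graph games, *J. Artificial Intelligence Res.* 72 (2021), 185–213.

[8] J. S. Jordan, Three problems in learning mixed-strategy Nash equilibria, *Games Econom. Behav.* 5 (1993), 368–386.

[9] F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.

[10] A. Lachapelle and M.-T. Wolfram, On a mean field game approach modeling congestion and aversion in pedestrian crowds, *Transp. Res. Part B* 45 (2011), 1572–1589.

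[11] J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013), 885–899.

[12] M. Lewin and P. T. Nam, Positive-density ground states of the Gross–Pitaevskii equation, arXiv:2310.03495.

[13] D. Monderer and L. S. Shapley, Potential games, *Games Econom. Behav.* 14 (1996), 124–143.
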